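\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{\bf Favorite-Candidate Voting for Social Utility:\\ The Exact Limit of Randomization in General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in a metric space in which the candidates' locations are public, every voter names a nearest candidate, and her utility is her distance to the nearest eliminated candidate. Chen, Li and Wang proved that the best deterministic distortion for this objective is $3$, and left the best randomized distortion between $1.5$ and $3$. We determine the latter for every number $m$ of candidates and every number $k$ of winners. For $m\ge5$ and $k\ge2$ it is $3-6/\bigl(\binom{m-1}{k-1}+2\bigr)$, which equals $3-\frac6{m+1}$ when one candidate is eliminated. Thus the advantage of randomization vanishes as $m$ grows.

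For eliminating one candidate, we also show how geometry restores this advantage. The best distortion is $3/2$ on the line, and lies between $1.5001$ and $14/9$ in every Euclidean space of dimension at least two. Its supremum is $2$ over $\ell_1$ spaces and $3-\Theta(1/D)$ over $D$-dimensional normed spaces. Votes are assumed truthful, and strategy-proofness is not required.
\end{abstract}

\section{Introduction}

In the spatial model of social choice, voters and candidates are points of a metric space, and each voter likes nearby candidates better than distant ones. A \emph{mechanism} sees only the ballots, so it cannot always find the best outcome. Its \emph{distortion} \cite{PR06} is the largest factor by which it can miss the optimum. A particularly simple ballot names one favorite candidate, and mechanisms using it are called \emph{single-candidate vote} (scv) mechanisms \cite{FFG16}.

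Chen, Li and Wang \cite{CLW20} applied scv mechanisms to \emph{single-loser} elections, in which one of $m$ candidates with public locations is eliminated. They also considered selecting $k$ winners. For the social cost of single-loser elections, their bounds are tight. Their second objective is the \emph{social utility}, the total distance from the voters to the set of losers. One may think of choosing a site for a landfill when all that is known about each resident is the site closest to her home. This objective has an unusual feature: the ballot identifies the nearest candidate, while the objective rewards finding a distant one.

For social utility, they showed that the best deterministic distortion is $3$ and that no randomized mechanism beats $1.5$. They improved on $3$ in three special cases: two candidates, equidistant candidates (a \emph{simplex}), and the real line. In each case a gap remained. In this paper we find how far these bounds can be improved.

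\vspace{2mm}\noindent\textbf{Our Contributions.}

For $1\le k\le m-1$, put $t=\binom{m-1}{k-1}$ and
\begin{equation}\label{eq:rho}
\rho(m,k)=\begin{cases}
3/2 & \text{if } k=1,\\
21/13 & \text{if } (m,k)=(3,2),\\
20/11 & \text{if } (m,k)=(4,3),\\
3-\dfrac{6}{t+2} & \text{otherwise.}
\end{cases}
\end{equation}
In Section \ref{sec:general}, we prove that the best distortion of a randomized scv mechanism in general metrics is exactly $\rho(m,k)$. For a single loser and $m=2,3,4$ the values are $\frac32,\frac{21}{13},\frac{20}{11}$, and for $m\ge5$ the value is $3-\frac6{m+1}$. A simplex is always a worst case. The hard single-loser instance changes at $m=5$: below it the votes are evenly split, and from there on they are unanimous. The matching mechanism solves a linear program, whose size is polynomial for a single loser.

Section \ref{sec:normed} treats single-loser elections in normed spaces. On the line, a simple mechanism attains the optimal distortion $3/2$. An example with four candidates shows that $3/2$ is unattainable in the Euclidean plane. Nevertheless, distortion $14/9<1.556$ is attainable in every Euclidean space, whatever the dimension and the number of candidates. This is below the bound $13/7$ previously known for the line alone. In $\ell_1$ the best dimension-free bound is $2$, and for the worst $D$-dimensional norms the answer is $3-\Theta(1/D)$.

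Table \ref{tab} compares the old and new lower bounds (LB) and upper bounds (UB). Our lower bounds hold for all scv mechanisms. We claim strategy-proofness for our upper bounds only when $m=2$, whereas the simplex mechanism of \cite{CLW20} is strategy-proof for all $m$.

\begin{table}[htbp]
\centering
\caption{Randomized distortion for social utility. All rows but the first concern a single loser.}\label{tab}
\smallskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & LB, UB from \cite{CLW20} & LB here & UB here\\
\hline
General, $k$ winners & $1.5,\ 3$ & $\rho(m,k)$ (Props.\,\ref{prop:main}, \ref{prop:small}) & $\rho(m,k)$ (Thm.\,\ref{thm:general})\\
General, $m\ge5$ & $1.5,\ 3$ & $3-\frac6{m+1}$ (Prop.\,\ref{prop:main}) & $3-\frac6{m+1}$ (Thm.\,\ref{thm:general})\\
Simplex, $m\ge5$ & $1.5,\ 3-\frac4{m+2}$ & $3-\frac6{m+1}$ (Prop.\,\ref{prop:main}) & $3-\frac6{m+1}$ (Thm.\,\ref{thm:general})\\
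Two candidates & $1.5,\ 1.523$ & $3/2$ (as in \cite{CLW20}) & $3/2$ (Thm.\,\ref{thm:general})\\
\hline
Line & $1.5,\ 13/7$ & $3/2$ (as in \cite{CLW20}) & $3/2$ (Thm.\,\ref{thm:line})\\
Euclidean, $D\ge2$ & $1.5,\ 3$ & $1.5001$ (Prop.\,\ref{prop:plane}) & $14/9$ (Thm.\,\ref{thm:euclid})\\
$\ell_1$, worst dimension & $1.5,\ 3$ & $2$ (Prop.\,\ref{prop:norms}) & $2$ (Thm.\,\ref{thm:norms})\\
Worst norm on $\mathbb R^D$ & $1.5,\ 3$ & $3-\frac6{D+2}$ (Prop.\,\ref{prop:norms}) & $3-\frac3{6D+35}$ (Thm.\,\ref{thm:norms})\\
\hline
\end{tabular}
\end{table}

\vspace{2mm}\noindent\textbf{Related Work.}

The study of metric distortion began with Anshelevich, Bhardwaj and Postl \cite{ABP15}, who minimize the social cost of one winner given rankings. In that setting the best deterministic distortion is $3$ \cite{GHS20}. Randomized rules cannot reach $2$ \cite{CR22}, but they can stay bounded away from $3$ \cite{CRWW24}, and a rule with distortion $5/2$ is known \cite{Ye26}. Short ballots are studied in \cite{FFG16,GAX17,Kem20}, and public candidate locations in \cite{AZ18}. Auricchio \emph{et al.} \cite{ARWZ} follow up \cite{CLW20} with strategy-proof scv mechanisms for several winners. All these works concern costs.

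For undesirable outcomes, Cheng, Yu and Zhang \cite{CYZ11} consider agents on a path who report their locations. Fotakis and Gourv\`es \cite{FG22} study distortion with aligned candidates, and Voudouris \cite{Vou24} proves a tight deterministic bound of $3$ for centralized voting in general metrics. These two papers use rankings, which reveal each voter's farthest candidate. For favorite-candidate ballots, we know of no earlier improvement on the randomized social utility bounds of \cite{CLW20}.

We borrow several techniques. Instances with voter--candidate distances $1$ and $3$ are common in lower bounds for social cost (see \cite{CR22}), and we exchange the roles of the two distances. Splitting a distortion bound into an integral over distance thresholds follows \cite{CRWW24}. Answering a mixed strategy by sampling from it is the minimax argument used for stable lotteries \cite{CJMW20}. Finally, we use the standard trace bound on the rank of a matrix (see \cite{Alo09}).

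\section{Model}

We use the model of \cite{CLW20}. Let $\Omega$ be a metric space with metric $d$, and write $d(x,L)=\min_{y\in L}d(x,y)$. The set $M=\{y_1,\dots,y_m\}$ of \emph{candidates} consists of $m\ge2$ distinct public points of $\Omega$. Each \emph{voter} $i\in N=\{1,\dots,n\}$ has a private location $x_i\in\Omega$ and submits an \emph{action} $a_i\in M$. An \emph{election} is $\Gamma=(\Omega,M,\mathbf a)$. A location profile $\mathbf x$ is \emph{consistent} with $\Gamma$, written $\mathbf x\in\chi(\Gamma)$, if $d(x_i,a_i)=d(x_i,M)$ for all $i$.

We describe a committee of $k$ winners by its complement, the \emph{loser set}. Let $\mathcal L$ be the family of all subsets of $M$ of size $m-k$. A \emph{lottery} is a probability distribution $q$ on $\mathcal L$, and $q(\cS)=\sum_{L\in\cS}q_L$ for $\cS\subseteq\mathcal L$. A \emph{randomized scv mechanism} maps each election to a lottery. When $k=m-1$, we identify a loser set with its only member.

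\vspace{2mm}\textbf{The social utility objective.} The social utility of $L$ is $SU(L,\mathbf x)=\sum_{i\in N}d(x_i,L)$. The \emph{distortion} of a lottery $q$ on $\Gamma$ is the least $\rho\in[1,\infty]$ such that
\begin{equation}\label{eq:dist}
SU(L,\mathbf x)\le\rho\sum_{L'\in\mathcal L}q_{L'}\,SU(L',\mathbf x)\qquad\text{for all }L\in\mathcal L,\ \mathbf x\in\chi(\Gamma).
\end{equation}
The distortion of a mechanism on a class of elections is the supremum of the distortions of its lotteries. The number of voters is unrestricted. When we specify a space, both voters and candidates lie in it. We write $\ell_p^D$ for $\mathbb R^D$ with the $\ell_p$ norm, $\mathbf e_j$ for the $j$-th unit vector, and $z^+=\max\{z,0\}$.

\section{Mechanisms for General Metrics}\label{sec:general}

We first construct elections that force distortion $\rho(m,k)$, and then show that no election is harder.

\subsection{Lower Bounds}

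In the main construction all voters agree on their favorite. Their votes give no hint as to which of the other candidates are far away.

\begin{proposition}\label{prop:main}
For $1\le k\le m-1$ and $t=\binom{m-1}{k-1}$, every randomized scv mechanism has distortion at least $3-\frac6{t+2}$, even if the candidates form a simplex in $\ell_\infty^{m-1}$.
\end{proposition}
\begin{proof}
Let $y_j=2\mathbf e_j$ for $j<m$ and $y_m=0$, so that any two candidates are at distance $2$. Everyone votes for $y_m$. Exactly $\binom{m-1}{m-k}=t$ loser sets avoid $y_m$, and one of them, say $L$, has probability at most $1/t$.

Place all voters at the point $x$ whose $j$-th coordinate is $-1$ if $y_j\in L$ and $1$ otherwise. This point is at distance $3$ from each member of $L$ and at distance $1$ from every other candidate, so the profile is consistent. Every loser set other than $L$ contains a candidate outside $L$. Hence $L$ has social utility $3n$ and every other loser set has social utility $n$. The distortion is at least $3/(1+2/t)=3-\frac6{t+2}$.
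\end{proof}

The ties in this example are inessential: at $(1-\varepsilon)x$ the unique favorite is $y_m$, and the same bound follows as $\varepsilon\to0$. In the first three cases of (\ref{eq:rho}), split votes give a better bound.

\begin{proposition}\label{prop:small}
Even if the candidates form a simplex, every randomized scv mechanism has distortion at least $\frac32$ when $k=1$, and at least $\frac{m(3m-2)}{m^2+2m-2}$ when $k=m-1$. The latter equals $\frac{21}{13}$ for $m=3$ and $\frac{20}{11}$ for $m=4$.
\end{proposition}
\begin{proof}
Let $y_j=2\mathbf e_j$ in $\ell_\infty^m$. The all-ones vector $\mathbf 1$ is at distance $1$ from every candidate.

For $k=1$, take one vote for each of $y_1$ and $y_2$. One of the two, say $y_1$, wins with probability at most $1/2$. Place its voter at $y_1$ and the other voter at $\mathbf 1$. The social utility is $3$ if $y_1$ wins and $1$ otherwise, so its expectation is at most $2$.

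For $k=m-1$, take one vote for each candidate. Some $y_j$ is eliminated with probability at most $1/m$. Place its voter at $\mathbf 1$, and all other voters at $\mathbf 1-2\mathbf e_j$, which is at distance $3$ from $y_j$ and $1$ from the rest. Eliminating $y_j$ gives $3m-2$, and eliminating anyone else gives $m$. The expected social utility is therefore at most $m+(2m-2)/m$.
\end{proof}

\subsection{Layered-Projection Mechanism}\label{sec:layer}

The deterministic mechanism of \cite{CLW20} maximizes the projection distance $\sum_i d(a_i,L)$. We split these distances into layers. Fix $m$ and $k$, and put
\[c=\frac1{\rho(m,k)},\qquad \theta=\frac{1-c}2 .\]
A \emph{layer} is a family $\{L\in\mathcal L: L\subseteq U\}$, where $U$ is a proper subset of $M$. A layer has at most $t$ members. For $i\in N$ and $s\ge0$, the family
\[\cS_i(s)=\{L\in\mathcal L: d(a_i,L)>s\}\]
is the layer given by $U=\{y\in M:d(a_i,y)>s\}$, a set that misses $a_i$. For a lottery $q$, define
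\[g_L(q,\cS)=(c-q_L)\,\mathbb I[L\in\cS]-\min\{\theta,\,q(\cS\setminus\{L\})\},\qquad
R_L(q)=\sum_{i\in N}\int_0^\infty g_L(q,\cS_i(s))\,ds,\]
where $\mathbb I$ denotes an indicator. The integrand vanishes for large $s$.

\vspace{2mm}\noindent\textbf{Mechanism 1 ({\normalfont\scshape Layered-Projection}).} On an election $\Gamma$, output a lottery $q$ that minimizes $\max_{L\in\mathcal L}R_L(q)$.

\vspace{2mm}
Each $\cS_i(\cdot)$ takes at most $m$ values, and each $g_L$ is the maximum of two affine functions of $q$. The mechanism thus solves a linear program of size polynomial in $n$ and $\binom mk$. The first lemma explains the choice of $R_L$.

\begin{lemma}\label{lem:cert}
If $R_L(q)\le0$ for all $L\in\mathcal L$, then $q$ has distortion at most $1/c$ on $\Gamma$.
\end{lemma}
\begin{proof}
Fix $L$ and $\mathbf x\in\chi(\Gamma)$. If $q_L\ge c$, then (\ref{eq:dist}) with $\rho=1/c$ is immediate, so assume $q_L<c$. Consider a voter $i$, and write $r=d(x_i,a_i)$ and $\delta_{L'}=d(a_i,L')$. Consistency and the triangle inequality give
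\[d(x_i,L)\le r+\delta_L,\qquad d(x_i,L')\ge\max\{r,\delta_{L'}-r\}=r+(\delta_{L'}-2r)^+ .\]
It follows that
\begin{align*}
c\,d(x_i,L)-\sum_{L'}q_{L'}d(x_i,L')
&\le(c-q_L)\delta_L-(1-c)r-\sum_{L'\ne L}q_{L'}(\delta_{L'}-2r)^+\\
&=(c-q_L)\delta_L-\int_0^{2r}\theta\,ds-\int_{2r}^\infty q(\cS_i(s)\setminus\{L\})\,ds\\
&\le\int_0^\infty g_L(q,\cS_i(s))\,ds .
\end{align*}
Summing over the voters yields $c\,SU(L,\mathbf x)-\sum_{L'}q_{L'}SU(L',\mathbf x)\le R_L(q)\le0$.
\end{proof}

The second lemma involves neither the metric nor the votes.

\begin{lemma}\label{lem:reply}
For every lottery $w$ there is a lottery $q$ such that every layer $\cS$ satisfies
\[\Phi(\cS):=\sum_{L\in\mathcal L}w_L\,g_L(q,\cS)\le0 .\]
\end{lemma}
\begin{proof}
For $L\in\cS$ we have $g_L(q,\cS)=c-\min\{q_L+\theta,q(\cS)\}$. If $q(\cS)\le\theta$, then $\Phi(\cS)=c\,w(\cS)-q(\cS)$. So whenever $q_L\ge c\,w_L$ for all $L$, it suffices to consider layers with $e:=q(\cS)-\theta>0$. For these,
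\begin{equation}\label{eq:phi}
\Phi(\cS)=c\,w(\cS)-\theta-\sum_{L\in\cS}w_L\min\{q_L,e\}.
\end{equation}
Call such a layer \emph{balanced} if $q_L\le e$ for all $L\in\cS$, and \emph{unbalanced} otherwise. For a balanced layer,
\begin{equation}\label{eq:bal}
\Phi(\cS)=\sum_{L\in\cS}w_L(c-q_L)-\theta .
\end{equation}
If $q=w$ and $c\le5/9$, then every unbalanced layer satisfies
\begin{equation}\label{eq:unbal}
\Phi(\cS)\le c(\theta+e)-\theta-e^2\le\frac{c^2}4-\frac{(1-c)^2}2<0 .
\end{equation}

Suppose that $t\ge4$, and take $q=w$. Here $c=\frac{t+2}{3t}\le\frac12$, so (\ref{eq:unbal}) applies. Moreover $c=\theta+\frac1t$ and $\theta=\frac{t-1}{3t}\ge\frac1t$. For a balanced layer with $w(\cS)=\tau$, the Cauchy--Schwarz inequality and $|\cS|\le t$ give
\[\Phi(\cS)\le c\tau-\frac{\tau^2}t-\theta=(1-\tau)\Bigl(\frac\tau t-\theta\Bigr)\le0 .\]

Since $t\ge m-1$ whenever $k\ge2$, the remaining cases are $k=1$ and $(m,k)\in\{(3,2),(4,3),(4,2)\}$. They need other choices of $q$, which are given in the Supplementary Material at the end of the paper.
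\end{proof}

\begin{theorem}\label{thm:general}
For all $1\le k\le m-1$, {\sc Layered-Projection} has distortion at most $\rho(m,k)$ for the social utility objective in every metric space. Hence the best distortion of a randomized scv mechanism is exactly $\rho(m,k)$, both over all metrics and over those in which the candidates form a simplex.
\end{theorem}
\begin{proof}
The function $\sum_Lw_LR_L(q)$ is linear in $w$, and convex and continuous in $q$. By the minimax theorem,
\[\min_q\max_LR_L(q)=\max_w\min_q\sum_Lw_LR_L(q).\]
Given $w$, the lottery $q$ of Lemma \ref{lem:reply} satisfies $\sum_Lw_LR_L(q)=\sum_i\int_0^\infty\Phi(\cS_i(s))\,ds\le0$. So Lemma \ref{lem:cert} applies to the output of the mechanism. Propositions \ref{prop:main} and \ref{prop:small} give the matching lower bounds.
\end{proof}

\section{Mechanisms for Normed Spaces}\label{sec:normed}

Throughout this section exactly one candidate is eliminated. We begin with lower bounds, then settle the line, and finally analyze one mechanism in Euclidean and other normed spaces.

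\subsection{Lower Bounds}

\begin{proposition}\label{prop:norms}
Every randomized single-loser scv mechanism has distortion\\
(i) at least $3/2$ on the line {\rm\cite{CLW20}};\\
(ii) at least $2-\frac2{D+1}$ in $\ell_1^D$, when $D$ is a power of two;\\
(iii) at least $3-\frac6{D+2}$ in $\ell_\infty^D$.
\end{proposition}
\begin{proof}
(i) Let candidates $0$ and $2$ receive one vote each. By symmetry, assume that $2$ is eliminated with probability at most $1/2$. For $\mathbf x=(0,1)$ the optimum is $3$ and the expected social utility is at most $2$.

(ii) The candidates are the origin and the rows $y_1,\dots,y_D\in\{-1,1\}^D$ of a Hadamard matrix. Everyone votes for the origin. Some row $y_j$ is eliminated with probability at most $1/D$. Two distinct rows agree in $D/2$ coordinates, so the point $-y_j$ is at distance $2D$ from $y_j$ and at distance $D$ from every other candidate. Placing all voters there gives a ratio of at least $2/(1+1/D)$.

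(iii) Apply Proposition \ref{prop:main} with $m=D+1$ and $k=D$.
\end{proof}

The natural planar example is an equilateral triangle whose center receives all the votes, and it again gives only $3/2$. A slightly scalene triangle gives more.

\begin{proposition}\label{prop:plane}
In a Euclidean space of dimension at least two, every randomized single-loser scv mechanism has distortion greater than $1.5001$, even with four candidates.
\end{proposition}
\begin{proof}
Take $y_1=(490,930)$, $y_2=(550,-740)$, $y_3=(-1000,0)$ and $y_4=(0,0)$, and one voter who votes for $y_4$. The following table lists three locations, a weight for each, and the squared distances to the candidates.
\[
\begin{array}{l|c|rrrr}
\text{location} & \text{weight }\lambda_j & y_1&y_2&y_3&y_4\\ \hline
z_1=(-500,-710) & 1 & 3669700&1103400&754100&754100\\
z_2=(-500,857) & 0.9426 & 985429&3652909&984449&984449\\
z_3=(919,109) & 1.0522 & 858082&856962&3694442&856442
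\end{array}
\]
The last column is a minimum of every row, so all three locations are consistent. Rounding the distances up, the sums $\sum_j\lambda_jd(z_j,y)$ for $y=y_1,y_2,y_3$ are at most
\begin{align*}
1915.65+0.9426\cdot992.69+1.0522\cdot926.33&<3826.1,\\
1050.43+0.9426\cdot1911.26+1.0522\cdot925.73&<3826.1,\\
868.39+0.9426\cdot992.20+1.0522\cdot1922.10&<3826.1,
\end{align*}
and the sum for $y_4$ is smaller. Rounding down,
\[\sum_j\lambda_jd(z_j,y_j)\ge1915.64+0.9426\cdot1911.25+1.0522\cdot1922.09>5739.6 .\]
Let a lottery have distortion $\rho$. Apply (\ref{eq:dist}) to the loser $y_j$ and the location $z_j$, multiply by $\lambda_j$, and sum over $j$. This gives $\rho>5739.6/3826.1>1.5001$.
\end{proof}

\subsection{A Mechanism on the Real Line}

The mechanism {\sc Left-or-Right} of \cite{CLW20} chooses between the two extreme candidates according to the side on which most votes fall. Using the mean vote instead is optimal.

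\vspace{2mm}\noindent\textbf{Mechanism 2 ({\normalfont\scshape Damped-Mean}).} Normalize the line so that the extreme candidates are $y_1=0$ and $y_m=1$, and let $\bar a=\frac1n\sum_ia_i$. Eliminate $y_1$ with probability $\frac{1+4\bar a}6$ and $y_m$ with probability $\frac{5-4\bar a}6$.

\begin{theorem}\label{thm:line}
For single-loser elections on the real line, {\sc Damped-Mean} has distortion $3/2$.
\end{theorem}
\begin{proof}
Fix $\mathbf x\in\chi(\Gamma)$, and let $U=SU(y_1,\mathbf x)$ and $V=SU(y_m,\mathbf x)$. As $\sum_i|x_i-y|$ is convex in $y$, the optimum is $\max\{U,V\}$. The mechanism is symmetric under reflection, so assume $U\ge V$.

Let $r=\sum_id(x_i,a_i)$, which is at most $V$ by consistency. The triangle inequality gives $U\le r+n\bar a\le V+n\bar a$ and $n(1-\bar a)\le r+V\le2V$. Hence $(1-\bar a)(U-V)\le2\bar aV$, or equivalently $(1+\bar a)(U-V)\le2\bar aU$. The expected social utility falls short of $U$ by
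\[\frac{5-4\bar a}6\,(U-V)\le\frac{\bar a(5-4\bar a)}{3(1+\bar a)}\,U\le\frac U3,\]
because $1+\bar a-\bar a(5-4\bar a)=(1-2\bar a)^2$. Proposition \ref{prop:norms}(i) shows that the bound is attained.
\end{proof}

For $m=2$, the number $\bar a$ is the vote share of $y_2$, and the proof works in any metric space. The mechanism is then strategy-proof, since a vote for the nearer candidate maximizes the probability that the farther one is eliminated. This improves the strategy-proof bound $1.523$ of \cite{CLW20} to the optimal $3/2$.

\subsection{Minimax Mechanism}

\noindent\textbf{Mechanism 3 ({\normalfont\scshape Minimax}).} On an election $\Gamma$, output a lottery with the least distortion on $\Gamma$.

\vspace{2mm}
Such a lottery exists, because for each finite $\rho$ the lotteries satisfying (\ref{eq:dist}) form a compact set. We make no claim about running time. To bound the distortion, we reduce to one voter.

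Call a finitely supported random pair $(X,Y)\in\Omega\times M$ \emph{admissible} if some fixed candidate $a$ is always a nearest candidate to $X$. Below, $(X',Y')$ is an independent copy of $(X,Y)$. We use admissibility only through the inequality
\begin{equation}\label{eq:close}
d(X,X')\le d(X,a)+d(X',a)\le d(X,Y')+d(X',Y).
\end{equation}

\begin{lemma}\label{lem:copy}
If every admissible pair satisfies $\E\,d(X,Y)\le\rho\,\E\,d(X,Y')$, where $\rho\ge1$, then {\sc Minimax} has distortion at most $\rho$ on every election with space $\Omega$ and candidates $M$.
\end{lemma}
\begin{proof}
We need a lottery satisfying (\ref{eq:dist}) for all $(\mathbf x,y)\in\chi(\Gamma)\times M$. By compactness, it suffices to satisfy any finite set of these constraints. By the minimax theorem, it then suffices to satisfy their average under any given distribution. So let $(\mathbf X,Y)$ be a finitely supported random element of $\chi(\Gamma)\times M$, and let $q$ be the law of $Y$. Each pair $(X_i,Y)$ is admissible, with $a=a_i$. Therefore
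\[\E\,SU(Y,\mathbf X)=\sum_i\E\,d(X_i,Y)\le\rho\sum_i\E\,d(X_i,Y')=\rho\,\E\sum_{y}q_y\,SU(y,\mathbf X).\qedhere\]
\end{proof}

The Euclidean bound rests on the following inequality. Write $|v|$ for the Euclidean norm, and let $\psi(v)=v/\sqrt{|v|}$, with $\psi(0)=0$.

\begin{lemma}\label{lem:geo}
Let $v,z,b\in\mathbb R^D$ and $\sigma=|v-b|+|z-b|$. If $|b|\le\sigma$, then
\[9(|v|+|z|)\le14\sigma+10\langle\psi(v),\psi(z)\rangle .\]
\end{lemma}
\begin{proof}
We may assume $D\ge2$. If $\sigma=0$, all three vectors vanish. Otherwise scale them so that $\sigma=1$. Put
\[P=|v|+|z|,\qquad Q=2\sqrt{|v||z|},\qquad C=2\langle\psi(v),\psi(z)\rangle .\]
Then $|C|\le Q\le P\le\sigma+2|b|\le3$ and $|v-z|\le1$. We must show $9P-5C\le14$. This is clear if $P\le1$, so let $P>1$. Then $v$ and $z$ are both nonzero. Let $2\gamma\in[0,\pi]$ be the angle between them, and $h=\cos\gamma$. Since $|v-z|^2=P^2-Q^2h^2$, we have
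\begin{equation}\label{eq:Qh}
Q^2h^2\ge P^2-1,\qquad C=Q(2h^2-1).
\end{equation}

\emph{Case 1: $1<P\le5/2$.} By (\ref{eq:Qh}) and $Q\le P$,
\[C\ge\frac{2(P^2-1)}Q-Q\ge P-\frac2P .\]
Thus $9P-5C\le4P+10/P=14+2(P-1)(2P-5)/P\le14$.

\emph{Case 2: $5/2<P\le3$.} Let $u=2/P\in[\frac23,\frac45]$. By (\ref{eq:Qh}), $h^2\ge1-1/P^2>3/4$, so $\gamma<\pi/6$. In a plane containing $v$ and $z$, take unit vectors $p$ and $p'$ at angle $\pi/3$ from the bisector of $v$ and $z$, on opposite sides of it, with $p$ on the side of $v$. Then $|p+p'|=1$, and
\[P\cos(\pi/3-\gamma)=\langle p,v\rangle+\langle p',z\rangle=\langle p,v-b\rangle+\langle p',z-b\rangle+\langle p+p',b\rangle\le2 .\]
Hence $\gamma\le\pi/3-\arccos u$, which gives $h\ge h_0(u):=\frac12\bigl(u+\sqrt{3(1-u^2)}\bigr)$. With (\ref{eq:Qh}) we obtain
\[\frac CP=\frac{Qh}P\Bigl(2h-\frac1h\Bigr)\ge\sqrt{1-\frac{u^2}4}\,\Bigl(2h_0(u)-\frac1{h_0(u)}\Bigr).\]
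Both factors on the right are concave in $u$. For the second, this holds because $h_0$ is concave and $2h-1/h$ is concave and increasing. At $u=4/5$ the factors exceed $0.916$ and $0.75$, and at $u=2/3$ they exceed $0.942$ and $0.93$. Writing $u=\frac45-\frac2{15}\lambda$ with $\lambda\in[0,1]$, we get
\[\frac CP\ge(0.916+0.026\lambda)(0.75+0.18\lambda)\ge0.687+0.184\lambda\ge0.68+\frac{14}{75}\lambda=\frac{9-7u}5 .\]
Multiplying by $5P$ gives $5C\ge9P-14$.
\end{proof}

\begin{theorem}\label{thm:euclid}
For single-loser elections in a Euclidean space of any dimension, {\sc Minimax} has distortion at most $14/9$.
\end{theorem}
\begin{proof}
Given an admissible pair, set $v=Y-X$, $z=X'-Y'$ and $b=X'-X$. Then $\sigma=|Y-X'|+|X-Y'|$, and $|b|\le\sigma$ by (\ref{eq:close}). Since $\psi$ is odd and the two copies are independent,
\[\E\langle\psi(v),\psi(z)\rangle=-\bigl|\E\,\psi(Y-X)\bigr|^2\le0 .\]
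Taking expectations in Lemma \ref{lem:geo} gives $18\,\E|X-Y|\le28\,\E|X-Y'|$, and Lemma \ref{lem:copy} applies.
\end{proof}

The same reduction complements parts (ii) and (iii) of Proposition \ref{prop:norms}.

\begin{theorem}\label{thm:norms}
For single-loser elections, {\sc Minimax} has distortion\\
(i) at most $2$ in $\ell_1^D$, for every $D$;\\
(ii) at most $3-\frac3{6D+35}$ in every $D$-dimensional real normed space.
\end{theorem}
\begin{proof}
In both parts we verify the hypothesis of Lemma \ref{lem:copy}.

(i) For real numbers, $|x-y|=\int|\mathbb I[x>s]-\mathbb I[y>s]|\,ds$. Summing over coordinates and integrating over $s$, it suffices to treat random variables $X,Y\in\{0,1\}$. Let their means be $\alpha,\beta$, and let $\tau=\alpha+\beta$. Then
\[\E|X-Y|\le\min\{\tau,2-\tau\}\le\tau(2-\tau)\le2(\alpha+\beta-2\alpha\beta)=2\,\E|X-Y'| .\]

(ii) Let the admissible pair take the value $(x^i,y^i)$ with probability $w_i$. In expectations, $i,j,l,l'$ are independent indices with law $w$. Put $v_i=y^i-x^i$ and $A_i=\|v_i\|$. There is nothing to prove if $\E A_i=0$, so scale to $\E A_i=1$.

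Let $\sigma_{ij}=\|x^i-y^j\|+\|x^j-y^i\|$. Then $\|v_i+v_j\|\le\sigma_{ij}$, and by (\ref{eq:close}), $A_i+A_j\le\sigma_{ij}+2\|x^i-x^j\|\le3\sigma_{ij}$. Define
\[\Delta_{ij}=\sigma_{ij}-\frac{A_i+A_j}3\ge0,\qquad\varepsilon=\E\Delta_{ij}.\]
The ratio to be bounded is $\E\|X-Y\|/\E\|X-Y'\|=6/(2+3\varepsilon)$. It suffices to prove $\varepsilon\ge1/(9D+51)$.

Choose linear functionals $f_i$ of norm at most one with $f_i(v_i)=A_i$, and let $F_{ij}=f_i(v_j)+A_j/3$. The matrix $F$ has rank at most $D+1$, with $F_{ii}=\frac43A_i$ and $|F_{ij}|\le\frac43A_j$. From $f_i(v_i+v_j)\le\sigma_{ij}$ and $f_i(v_j+v_l)\ge-\sigma_{jl}$ we get
\begin{equation}\label{eq:F}
F_{ij}\le\Delta_{ij}+\tfrac23(A_j-A_i),\qquad F_{ij}+F_{il}\ge-\Delta_{jl}.
\end{equation}
The first inequality gives $\E F_{ij}\le\varepsilon$. The second then gives $\E|F_{ij}+F_{il}|\le\E[F_{ij}+F_{il}+2\Delta_{jl}]\le4\varepsilon$. Since
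\[2F_{ij}=(F_{ij}+F_{il})+(F_{ij}+F_{il'})-(F_{il}+F_{il'}),\]
it follows that $\E|F_{ij}|\le6\varepsilon$. By Jensen's inequality and the first part of (\ref{eq:F}),
\[\E\bigl[A_i\,\mathbb I[A_i>2]\bigr]\le2\,\E(A_i-1)^+\le2\,\E(A_i-A_j)^+\le3\,\E\bigl[\Delta_{ij}+|F_{ij}|\bigr]\le21\varepsilon .\]

Let $H$ be the matrix $(\sqrt{w_iw_j}\,F_{ij})$ with rows and columns restricted to $\{i:A_i\le2\}$. Then $\operatorname{tr}H\ge\frac43(1-21\varepsilon)$, so $(\operatorname{tr}H)^2\ge\frac{16}9(1-42\varepsilon)$. Also $\sum_{i,j}H_{ij}^2\le\frac83\E|F_{ij}|\le16\varepsilon$. The trace is at most the sum of the singular values in absolute value, so the Cauchy--Schwarz inequality gives $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\sum_{i,j}H_{ij}^2$. Therefore $1-42\varepsilon\le9(D+1)\varepsilon$, as required.
\end{proof}

\section{Concluding Remarks}

We have found the exact randomized distortion of favorite-candidate voting for social utility in general metrics, for every committee size. With at least two winners it tends to the deterministic value $3$ as $m$ grows. When half of the candidates win, the difference is exponentially small in $m$. For a single loser in Euclidean space, by contrast, randomization nearly halves the distortion.

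\paragraph{Future direction.} We have not determined the Euclidean constant, which lies between $1.5001$ and $14/9$, and we do not know whether it grows with the dimension beyond the plane. The upper bounds of Section \ref{sec:normed} cover one loser only, and it would be interesting to know how much geometry helps when several candidates are eliminated. Finally, the lower bound of Proposition \ref{prop:main} relies on the ballots hiding the farthest candidates, so it does not apply to mechanisms that receive rankings.

\appendix
\section{Supplementary Material: The Remaining Cases of Lemma \ref{lem:reply}}

We keep the notation of Section \ref{sec:layer}. In Cases 2--4 the chosen lottery satisfies $q_L\ge c\,w_L$ for all $L$, so only layers with $e>0$ need checking. Such a layer is unbalanced if it has just one member.

\paragraph{Case 1: $k=1$.} Here $c=\frac23$ and $\theta=\frac16$. Every nonempty layer has one member, and
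\[\Phi(\{L\})=w_L(c-q_L)-(1-w_L)\min\{\theta,q_L\}.\]
This is nonincreasing in $q_L$ and vanishes at $q_L=\varphi(w_L)$, where $\varphi(u)=\frac23u$ for $u\le\frac14$ and $\varphi(u)=\frac56-\frac1{6u}$ for $u>\frac14$. It suffices to show $\sum_L\varphi(w_L)\le1$.

Suppose that $j$ weights exceed $\frac14$, with total $W\le1$. If $j=0$, the sum is $\frac23$. Otherwise, by the Cauchy--Schwarz inequality, it is at most
\[\frac23(1-W)+\frac{5j}6-\frac{j^2}{6W}.\]
For $j=1$ this is at most $\frac56$, as $\frac23W+\frac1{6W}\ge\frac23$. For $j\ge2$ it is nondecreasing in $W\in(0,1]$, and hence at most $j(5-j)/6\le1$.

\paragraph{Case 2: $(m,k)=(3,2)$.} Here $c=\frac{13}{21}$ and $\theta=\frac4{21}$. There are three loser sets, and a layer has at most two. Take $q_L=(18w_L+1)/21$. Then $w_L(c-q_L)=w_L(12-18w_L)/21\le\theta/2$, so (\ref{eq:bal}) settles the balanced layers.

For a layer with one member, of weight $u$, (\ref{eq:phi}) gives $21\Phi=-18u^2+16u-4<0$.

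Now take an unbalanced layer with two members, of weights $u\ge v$. Then $21e=18(u+v)-2$, and being unbalanced means $v<\frac16$. If both members have $q_L\ge e$, then $21\Phi=-18(u+v)^2+15(u+v)-4<0$. Otherwise
\[21\Phi=u(15-18v-18u)+v(12-18v)-4\le\frac{(15-18v)^2}{72}+12v-18v^2-4=-\frac78+\frac92v-\frac{27}2v^2<0 .\]

\paragraph{Case 3: $(m,k)=(4,3)$.} Here $c=\frac{11}{20}$ and $\theta=\frac9{40}$. There are four loser sets, and a layer has at most three.

Suppose first that some weight is at most $\frac1{10}$, and take $q=w$. By (\ref{eq:unbal}), only balanced layers matter. If the layer has at most two members, or has a member of weight at most $\frac1{10}$, then (\ref{eq:bal}) gives $\Phi\le2\cdot\frac{c^2}4+\frac c{10}-\theta<0$. Otherwise it has three members of total weight $\tau\ge\frac9{10}$, and
\[\Phi\le c\tau-\frac{\tau^2}3-\theta=-\frac13\Bigl(\tau-\frac34\Bigr)\Bigl(\tau-\frac9{10}\Bigr)\le0 .\]

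Suppose next that all weights exceed $\frac1{10}$, and take $q_L=(24w_L-1)/20$. Then $w_L(c-q_L)=w_L(12-24w_L)/20\le\theta/3$, which settles the balanced layers. An unbalanced layer has $24\,w(\cS)\le20(\theta+e)+3=20e+\frac{15}2$, and it has a member with $24w_L>20e+1$. By (\ref{eq:phi}),
\[24\Phi\le\frac{11}{20}\Bigl(20e+\frac{15}2\Bigr)-\frac{27}5-e(20e+1)=-20\Bigl(e-\frac14\Bigr)^2-\frac1{40}<0 .\]

\paragraph{Case 4: $(m,k)=(4,2)$.} Here $c=\frac59$ and $\theta=\frac29$. The loser sets are the edges of the complete graph on $M$, and the nonempty layers are single edges and triangles. If every triangle $\cT$ has $\sum_{L\in\cT}w_L(c-w_L)\le\theta$, then $q=w$ works by (\ref{eq:bal}) and (\ref{eq:unbal}).

Otherwise fix a triangle $\cT$ violating this inequality. Its weight $\tau$ satisfies $0<c\tau-\frac{\tau^2}3-\theta=(1-\tau)(\frac\tau3-\theta)$, so $\tau>\frac23$. Take
\[q_L=\tfrac23w_L+\tfrac19\,\mathbb I[L\in\cT].\]
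A single edge outside $\cT$ has $q_L<\theta$ and needs no check. A single edge of $\cT$ with weight $u$ has $\Phi=\frac23u(1-u)-\frac29<0$. The layer $\cT$ has $e=\frac23\tau+\frac19$, so it is balanced, and each of its three terms in (\ref{eq:bal}) is $w_L(\frac49-\frac23w_L)\le\theta/3$.

Any other triangle has one edge in $\cT$, of weight $u$, and two edges outside $\cT$, of total weight $v<\frac13$. Then $e=\frac23(u+v)-\frac19$, and the edge in $\cT$ has $q_L>e$. If both outside edges have $q_L\le e$, then (\ref{eq:phi}) gives
\[\Phi\le\frac23u(1-u-v)+\frac59v-\frac{v^2}3-\frac29\le\frac{(1-v)^2}6+\frac59v-\frac{v^2}3-\frac29=-\frac{(1-v)(1-3v)}{18}<0 .\]
If not, some outside edge has $w_L>\frac32e$. Since $u+v=\frac32e+\frac16$,
\[\Phi\le\frac59\Bigl(\frac32e+\frac16\Bigr)-\frac29-\frac32e^2=-\frac32\Bigl(e-\frac5{18}\Bigr)^2-\frac1{72}<0 .\]
This completes the proof of Lemma \ref{lem:reply}. \qed

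\begin{thebibliography}{99}
\small

\bibitem{Alo09} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing}, 18, 2009.

\bibitem{ABP15} E. Anshelevich, O. Bhardwaj and J. Postl. Approximating optimal social choice under metric preferences. In \emph{AAAI}, 2015.

\bibitem{AZ18} E. Anshelevich and W. Zhu. Ordinal approximation for social choice, matching, and facility location problems given candidate positions. In \emph{WINE}, 2018.

\bibitem{ARWZ} G. Auricchio, Z. Ren, Z. Wang and J. Zhang. On the distortion of multi-winner election using single-candidate ballots. arXiv:2205.09386.

\bibitem{CR22} M. Charikar and P. Ramakrishnan. Metric distortion bounds for randomized social choice. In \emph{SODA}, 2022.

\bibitem{CRWW24} M. Charikar, P. Ramakrishnan, K. Wang and H. Wu. Breaking the metric voting distortion barrier. In \emph{SODA}, 2024.

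\bibitem{CLW20} X. Chen, M. Li and C. Wang. Favorite-candidate voting for eliminating the least popular candidate in a metric space. In \emph{AAAI}, 2020. arXiv:1911.12109.

\bibitem{CJMW20} Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8(4), 2020.

\bibitem{CYZ11} Y. Cheng, W. Yu and G. Zhang. Mechanisms for obnoxious facility game on a path. In \emph{COCOA}, 2011.

\bibitem{FFG16} M. Feldman, A. Fiat and I. Golomb. On voting and facility location. In \emph{EC}, 2016.

\bibitem{FG22} D. Fotakis and L. Gourv\`es. On the distortion of single winner elections with aligned candidates. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{GHS20} V. Gkatzelis, D. Halpern and N. Shah. Resolving the optimal metric distortion conjecture. In \emph{FOCS}, 2020.

\bibitem{GAX17} S. Gross, E. Anshelevich and L. Xia. Vote until two of you agree: mechanisms with small distortion and sample complexity. In \emph{AAAI}, 2017.

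\bibitem{Kem20} D. Kempe. Communication, distortion, and randomness in metric voting. In \emph{AAAI}, 2020.

\bibitem{PR06} A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. In \emph{Cooperative Information Agents}, 2006.

\bibitem{Vou24} A. A. Voudouris. Metric distortion of obnoxious distributed voting. arXiv:2412.11492, 2024.

\bibitem{Ye26} Q. Ye. Half veto, half maximal lottery, five-halves distortion. arXiv:2608.21202, 2026.

\end{thebibliography}

\end{document}
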